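# Nonlinear oscillator with damping: choosing the limit by the initial velocity in continuous and discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the bounded solutions of
$$\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t),\qquad u(0)=u_0,$$
where $A$ is $\alpha$-inverse strongly monotone on a real Hilbert space $H$, $f$ is integrable, and the initial velocity is free. For $\alpha\gamma^2>1$ these solutions are known to converge weakly to zeros of $A$. We ask which zeros can be obtained by choosing the velocity, and whether some choice gives strong convergence. Both answers change at $\alpha\gamma^2=4$. Let $f=0$. If $\alpha\gamma^2\ge4$, every zero is reached from every $u_0$, in norm and at an exponential rate. If $1<\alpha\gamma^2<4$, the limit can be placed within $c\operatorname{dist}(u_0,A^{-1}(0))$ of any given zero, and we compute the best constant $c$, which is positive. If $\alpha\gamma^2<4$ and $\dim H=\infty$, there is an $\alpha$-inverse strongly monotone gradient with exactly one zero for which no nonconstant solution converges strongly. For the inertial proximal algorithm with constant inertia $\theta\in(0,1)$ and constant step $\lambda$, we prove the same alternative for strong convergence, with threshold $\alpha(1-\theta)^2=4\theta\lambda$. For general maximal monotone operators and $\theta\le1/3$, the discrete counterpart of $c$ is $\theta^2/(1-\theta^2)$.

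**Keywords:** damped oscillator, inertial proximal method, inverse strongly monotone operator, asymptotic center, strong convergence

**MSC:** Primary 34G20, 47H05; Secondary 34D05, 47J25

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $\alpha,\gamma$ are positive numbers. An operator $A:H\to H$ is $\alpha$-inverse strongly monotone when
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in H).$$
Such an operator is $1/\alpha$-Lipschitz, and its zero set $Z=A^{-1}(0)$ is closed and convex. For a real number or a real sequence $x$, we write $x^+=\max(x,0)$ and $x^-=(-x)^+$, coordinatewise.

Alvarez [1] proved that the trajectories of the heavy ball equation
$$\ddot u(t)+\gamma\dot u(t)+\nabla\phi(u(t))=0$$
converge weakly when $\phi$ is convex and has a minimizer. Attouch and Maingé [2] allowed an additional $\alpha$-inverse strongly monotone term with $\alpha\gamma^2>1$, and showed that the number $1$ cannot be lowered. Djafari Rouhani and Rahimi Piranfar [3] then considered
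$$\begin{cases}\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t),\\ u(0)=u_0,\quad\sup_{t\ge0}\|u(t)\|<+\infty,\end{cases}\tag{1.1}$$
with $A$ $\alpha$-inverse strongly monotone and $f\in L^1(0,+\infty;H)$. By [3, Theorem 2.2], if $\alpha\gamma^2>1$, every solution of (1.1) converges weakly to its asymptotic center, and this point lies in $Z$.

Problem (1.1) does not prescribe $\dot u(0)$. Its side conditions are those used for equations with the opposite sign in front of $A$, as in [4], where boundedness takes the place of a second initial condition. For the oscillator they leave the velocity free. This suggests the following question.

*Given $u_0$, which zeros of $A$ are limits of solutions of (1.1), and does at least one solution converge strongly?*

The influence of the initial velocity has been noticed before. Alvarez [1] localized the limit in terms of the initial data, and Attouch, Goudou and Redont [5] used the velocity to explore local minima. In [2], strong convergence to a specified zero is obtained by adding a Tikhonov term to the equation. On the negative side, Baillon [6] constructed a convex gradient flow with a trajectory that converges only weakly. Related examples for proximal and projection methods are given in [7–9], and a similar failure for inertial dynamics is anticipated in [10, Section 10.2]. One bad trajectory does not settle our question, since another velocity might produce a good one. We know of no earlier answer.

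In Section 2 we show that the answer is governed by a second threshold, $\alpha\gamma^2=4$. At and above it, every zero is a strong limit when $f=0$ (Theorem 2.2). This part is in the spirit of invariant manifold theorems under a spectral gap condition, see [11], and is proved by a classical method. The main results concern the other side of the threshold. Theorem 2.4 gives the exact worst-case distance by which a zero is missed when $1<\alpha\gamma^2<4$. Theorem 2.6 gives, for $\alpha\gamma^2<4$, $f=0$ and $\dim H=\infty$, a convex potential for which strong convergence fails for *all* initial positions and velocities except the rest state. Section 3 treats the inertial proximal algorithm.

**Definition 1.1.** The asymptotic center of a bounded curve $u$ is the unique minimizer of $q\mapsto\limsup_{t\to+\infty}\|u(t)-q\|$. For $\alpha\gamma^2>1$, let $Z(u_0)\subset Z$ be the set of asymptotic centers, or equivalently of weak limits, of the solutions of (1.1). Its elements are the zeros *attainable from* $u_0$.

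## 2 Steering the nonlinear oscillator

In this section $A$ is $\alpha$-inverse strongly monotone, $f\in L^1(0,+\infty;H)$, and $\kappa=\alpha\gamma^2$. The Cauchy problem for
$$\ddot u+\gamma\dot u+Au=f\tag{2.1}$$
has a unique global solution. Passing to $u(t/\gamma)$ replaces $\gamma$ by $1$ and $A$ by the $\kappa$-inverse strongly monotone operator $\gamma^{-2}A$. We therefore take $\gamma=1$ and $\alpha=\kappa$ in all the proofs of this section.

We begin with a form of Picard's method of majorants; see [12] for its use in boundary value problems.

**Lemma 2.1.** *Let $S$ be an interval with Lebesgue measure, or $\{0,1,2,\dots\}$ with counting measure. Let $G\ge0$ be continuous on $S\times S$, and let $h,r\ge0$ be continuous on $S$, with*
$$r(t)=h(t)+L\int_SG(t,s)r(s)\,ds$$
*for some $L>0$. Let $F:S\times H\to H$ be continuous and $L$-Lipschitz in its second variable, with $F(s,0)=0$. Then for each $x\in H$ the equation*
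$$d(t)=h(t)x+\int_SG(t,s)F(s,d(s))\,ds$$
*has a solution satisfying $\|d(t)\|\le r(t)\|x\|$.*

*Proof.* Iterate the two equations, starting from $r^0=0$ and $d^0=0$. By induction,
$$r^j\le r^{j+1}\le r,\qquad\|d^{j+1}(t)-d^j(t)\|\le\big(r^{j+1}(t)-r^j(t)\big)\|x\|.$$
Thus $d^j$ converges pointwise and $\|d^j\|\le r\|x\|$. The limit solves the equation by dominated convergence. $\square$

**Theorem 2.2.** *Let $\alpha\gamma^2\ge4$ and $\mu=\gamma/2+\sqrt{\gamma^2/4-1/\alpha}$. For every solution $v$ of (2.1) and every $u_0\in H$, there is a solution $u$ with $u(0)=u_0$ and*
$$\|u(t)-v(t)\|\le e^{-\mu t}\|u_0-v(0)\|\qquad(t\ge0).$$
*In particular, $Z(u_0)$ does not depend on $u_0$. If $f=0$, every $p\in Z$ is the strong limit of a solution of (1.1).*

*Proof.* Put
$$L=1/\kappa,\qquad x=u_0-v(0),\qquad F(s,z)=A(v(s)+z)-Av(s).\tag{2.2}$$
Take $S=[0,+\infty)$, $h(t)=e^{-t}$ and $G(t,s)=e^{-t}(e^{\min(t,s)}-1)$. The equation for $d$ in Lemma 2.1 then reads
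$$d(0)=x,\qquad\dot d(t)+d(t)=\int_t^{+\infty}F(s,d(s))\,ds.$$
Since $\mu(1-\mu)=L$, the function $r(t)=e^{-\mu t}$ satisfies $r(0)=1$ and $\dot r+r=L\int_t^{+\infty}r$. So the lemma applies. Its solution satisfies $\ddot d+\dot d+F(t,d)=0$, and we take $u=v+d$. For the last assertion, take $v\equiv p$. $\square$

Below the threshold, we will make $u$ meet $v$ at a well chosen time and estimate how far they separate afterwards. Part (i) of the next lemma is a variant of the Lyapunov estimate in [2]. The sharp constant requires part (iii), which we obtain by duality. For a curve $d$, write
$$N_d=\big(\|d+\dot d\|^2+\|\dot d\|^2\big)^{1/2}.$$

**Lemma 2.3.** *Suppose that $\ddot d+\dot d+g=0$ and $\|g\|^2\le\langle g,d\rangle$ almost everywhere on an interval starting at $0$. Then:*

(i) *$N_d$ is nonincreasing;*

(ii) *if $\dot d(0)=0$, then $\|d(t)\|\le\|d(0)\|$;*

(iii) *if $d(0)=0$, then $\|d(t)\|\le\|\dot d(0)\|$.*

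*Proof.* Part (i) follows from
$$\tfrac12\tfrac{d}{dt}N_d^2=-\langle g,d\rangle-2\langle g,\dot d\rangle-\|\dot d\|^2\le-\|g+\dot d\|^2.$$
If $\dot d(0)=0$, this gives $\|d+\dot d\|\le\|d(0)\|$. Then (ii) follows from
$$d(t)=e^{-t}d(0)+\int_0^te^{s-t}(d+\dot d)(s)\,ds.\tag{2.3}$$

For (iii), note that $\|g\|^2\le\langle g,d\rangle$ means $\|2g-d\|\le\|d\|$. Define a linear operator $M=M(t)$ by
$$Mz=\frac z2+\frac{\langle z,d\rangle}{2\|d\|^2}(2g-d),\tag{2.4}$$
with $M=I/2$ when $d=0$. Then $Md=g$ and $\|2M^*-I\|=\|2M-I\|\le1$. Hence $\|M^*z\|^2\le\langle M^*z,z\rangle$ for all $z$.

Fix a time $T$ and a unit vector $a$, and solve on $[0,T]$
$$\ddot\psi(s)+\dot\psi(s)+M(T-s)^*\psi(s)=0,\qquad\psi(0)=a,\quad\dot\psi(0)=0.$$
By (ii), $\|\psi(T)\|\le1$. Differentiation shows that
$$\langle(\psi+\dot\psi)(T-t),d(t)\rangle+\langle\psi(T-t),\dot d(t)\rangle$$
is constant in $t$. Comparing $t=T$ with $t=0$ gives $\langle a,(d+\dot d)(T)\rangle=\langle\psi(T),\dot d(0)\rangle$. Therefore $\|d+\dot d\|\le\|\dot d(0)\|$ at all times, and (2.3) yields (iii). $\square$

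For $1<\kappa<4$, set
$$\omega=\sqrt{\frac1\kappa-\frac14},\qquad\tau=\frac{\pi-\arctan2\omega}{\omega},\qquad c(\kappa)=\frac{e^{-\tau/2}}{\sqrt\kappa}.$$
For example, $c(2)=e^{-3\pi/4}/\sqrt2\approx0.067$. As $\kappa\to4$, $c(\kappa)$ tends to zero faster than any power of $4-\kappa$.

**Theorem 2.4.** *Let $1<\kappa=\alpha\gamma^2<4$. For every solution $v$ of (2.1) and every $u_0\in H$, there is a solution $u$ with $u(0)=u_0$ and*
$$\|u(t)-v(t)\|\le c(\kappa)\|u_0-v(0)\|\qquad(t\ge\tau/\gamma).\tag{2.5}$$
*Consequently:*

(i) *for all $v_0\in H$ and $p\in Z(v_0)$, there is $q\in Z(u_0)$ with $\|q-p\|\le c(\kappa)\|u_0-v_0\|$;*

(ii) *if $f=0$, then for every $p\in Z$ there is $q\in Z(u_0)$ with $\|q-p\|\le c(\kappa)\operatorname{dist}(u_0,Z)$.*

*The constant $c(\kappa)$ cannot be decreased in any of these statements, even for $H=\mathbb R$ and $f=0$.*

*Proof.* We use Lemma 2.1 with the data (2.2) and $S=[0,\tau]$. Let $G$ be the Green function of $z\mapsto-\ddot z-\dot z$ with Dirichlet conditions, which is nonnegative by the maximum principle. Let
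$$h(t)=\frac{e^{-t}-e^{-\tau}}{1-e^{-\tau}},\qquad r(t)=e^{-t/2}\,\frac{\sin\omega(\tau-t)}{\sin\omega\tau}.$$
Both functions are nonnegative, since $0<\omega\tau<\pi$. Both equal $1$ at $0$ and $0$ at $\tau$. Moreover $\ddot h+\dot h=0$ and $\ddot r+\dot r+Lr=0$. The lemma therefore gives $d$ with
$$\ddot d+\dot d+F(t,d)=0,\qquad d(0)=x,\quad d(\tau)=0,\qquad\|d(t)\|\le r(t)\|x\|.$$
Divide the last inequality by $\tau-t$ and let $t\uparrow\tau$. Since $\sin\omega\tau=\omega\sqrt\kappa$, we get
$$\|\dot d(\tau)\|\le|\dot r(\tau)|\,\|x\|=c(\kappa)\|x\|.$$
Continue $u=v+d$ as a solution of (2.1) beyond $\tau$. Lemma 2.3(iii), applied to $(u-v)(\tau+\cdot)$, proves (2.5).

Part (i) follows by weak lower semicontinuity of the norm. For (ii), let $v_0$ be the projection of $u_0$ onto $Z$. The curve $v(t)=p+e^{-t}(v_0-p)$ stays in $Z$ and solves the homogeneous equation. Thus $p\in Z(v_0)$, and (i) applies.

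For optimality, take $H=\mathbb R$, $Az=\min(z,0)/\kappa$, $f=0$ and $u_0=-1$, so that $Z=[0,+\infty)$. Whatever its initial velocity, a solution has a first zero $T\in(0,\pi/\omega)$. On $[0,T]$ it equals $-e^{-t/2}\sin\omega(T-t)/\sin\omega T$. After $T$ it moves freely and tends to
$$\dot u(T)=\frac{\omega}{e^{T/2}\sin\omega T}.$$
The denominator is largest at $T=\tau$, and every $T\in(0,\pi/\omega)$ occurs. Hence $Z(-1)=[c(\kappa),+\infty)$. The zero $p=0$ belongs to $Z(0)$ and is missed by exactly $c(\kappa)$. $\square$

We turn to strong convergence. The next lemma uses an idea behind the examples in [6, 8]: a vector can be turned through infinitely many coordinate planes with little loss of length. We need this uniformly over the whole positive cone.

**Lemma 2.5.** *Let $L,\eta>0$. There is a convex $C^1$ function $\phi$ on $\ell^2$, positively homogeneous of degree two and positive away from $0$, with the following properties.*

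(i) *$A=\nabla\phi$ is $(L+\eta)^{-1}$-inverse strongly monotone, and $Ax=-Lx^-+Bx$ with $\|Bx\|\le\eta\|x\|$.*

(ii) *If $R\ge0$ and a sequence $(y_n)_{n\ge0}$ satisfies*
$$\|y_n\|\le R,\qquad n\phi(y_n)\le R^2,\qquad y_n-y_{n+1}\in\overline{\operatorname{conv}}\{Ax:\|x\|\le R\}$$
*for all $n$, then $\|y_n\|\ge\|y_0^+\|-\eta R$ for all $n$.*

*Proof.* The projection $P$ onto a closed convex cone $K$ satisfies
$$\|Px\|=\max\{\langle x,z\rangle:z\in K,\ \|z\|\le1\},\qquad\langle x-Px,z\rangle\le0\quad(z\in K).\tag{2.6}$$
Let $K_0$ be the cone of nonnegative sequences. For $j\ge1$ and $0\le\sigma\le\pi/2$, put
$$K(j,\sigma)=\{x\in K_0:\ x_1=\dots=x_{j-1}=0,\ \ x_{j+1}\cos\sigma\ge x_j\sin\sigma\}.$$
These cones decrease with $\sigma$. Also $K(1,0)=K_0$ and $K(j,\pi/2)=K(j+1,0)$.

Let $x\in K(j,\sigma)$ and $0<s\le\pi/2-\sigma$. A rotation of $(x_j,x_{j+1})$ through an angle at most $s$ gives $z\in K(j,\sigma+s)$ with $\|z\|=\|x\|$ and $\langle x,z\rangle\ge(1-s^2/2)\|x\|^2$. For each $j$, divide $[0,\pi/2]$ into $m_j$ equal parts, where $\sum_j\pi^2/(8m_j)\le\eta/3$, and list the resulting cones in order. We obtain $K_0\supset K_1\supset\cdots$ with $\bigcap_kK_k=\{0\}$. By (2.6), their projections $P_k$ satisfy
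$$\|P_kx\|\ge(1-\delta_k)\|x\|\quad(x\in K_{k-1}),\qquad\text{where }\delta_k>0,\ \sum_{k\ge1}\delta_k\le\eta/3.\tag{2.7}$$

Set $\varepsilon_0=L$, $n_0=0$ and $\eta_k=2^{-k}\eta/3$. For $k=1,2,\dots$ in turn, choose an integer $n_k>n_{k-1}$ with $2/(n_k\varepsilon_{k-1})\le\eta_k^2$, and put $\varepsilon_k=\eta_k/n_k$. Define
$$\phi(x)=\frac12\sum_{k\ge0}\varepsilon_k\operatorname{dist}(x,K_k)^2,\qquad A=\nabla\phi=\sum_{k\ge0}\varepsilon_k(I-P_k).$$
Each $I-P_k$ is $1$-inverse strongly monotone, $(I-P_0)x=-x^-$, and $\sum_{k\ge1}\varepsilon_k\le\eta$. With the Cauchy–Schwarz inequality, this gives (i).

For (ii), we follow the quantity $\|P_ky_n\|$, using the index $k$ while $n_k\le n\le n_{k+1}$. It starts at $\|y_0^+\|$ and never exceeds $\|y_n\|$. If $z\in K_k$, $\|z\|\le1$ and $\|x\|\le R$, then $\langle Ax,z\rangle\le R\sum_{j>k}\varepsilon_j$ by (2.6). Hence
$$\|P_ky_{n+1}\|\ge\|P_ky_n\|-R\sum_{j>k}\varepsilon_j.$$
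The term $\varepsilon_j$ occurs only in the steps with $n<n_j$. So these losses total at most $R\sum_{j\ge1}n_j\varepsilon_j=\eta R/3$.

The index changes from $k-1$ to $k$ at $y=y_{n_k}$. There $n_k\phi(y)\le R^2$ gives $\|y-P_{k-1}y\|\le\eta_kR$. By (2.7),
$$\|P_ky\|\ge\|P_kP_{k-1}y\|-\eta_kR\ge\|P_{k-1}y\|-(\delta_k+\eta_k)R.$$
These losses total at most $2\eta R/3$, which proves (ii). $\square$

**Theorem 2.6.** *Let $\alpha\gamma^2<4$ and $\dim H=\infty$. There is a convex $C^1$ function $\phi$ on $H$ such that $A=\nabla\phi$ is $\alpha$-inverse strongly monotone, $A^{-1}(0)=\{0\}$, and the following holds. Every solution of*
$$\ddot u+\gamma\dot u+Au=0$$
*converges weakly to $0$, and the only solution that converges strongly is $u\equiv0$.*

*Proof.* The space $H$ is an orthogonal sum of copies of $\ell^2$, and we may use the same function on each copy. So let $H=\ell^2$. Fix $L$ with $1/4<L<\min(1,1/\kappa)$. Take $\phi$ from Lemma 2.5, with $L+\eta<\min(1,1/\kappa)$. The constants $b,C,T$ below depend only on $L$, and $\eta$ is chosen small in terms of them. We have
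$$\langle Ax,x\rangle=2\phi(x)\le\|x\|^2,\qquad\phi(x+z)\le2\phi(x)+2\phi(z).$$

*Step 1: estimates for all solutions.* Let $u$ be a solution, and put $y=u+\dot u$, $N=N_u$ and $E=\phi(u)+\frac12\|\dot u\|^2$. By Lemma 2.3(i), $N$ is nonincreasing. Also $\|u\|\le\sqrt2N$. Direct computation gives
$$\dot E=-\|\dot u\|^2,\qquad\frac d{dt}\Big(\frac12N^2+2\phi(u)\Big)=-2E.$$
Hence
$$tE(t)\le\int_0^tE\le\tfrac54N(0)^2.\tag{2.8}$$
Thus $u$ is bounded, $\dot u\to0$ and $\phi(u)\to0$. Since $\phi$ is weakly lower semicontinuous and vanishes only at $0$, $u$ converges weakly to $0$.

Moreover $\phi(y)\le2E$ and $y(n)-y(n+1)=\int_n^{n+1}Au$. Lemma 2.5(ii) with $R=2N(0)$ yields
$$\|y(n)\|\ge\|y(0)^+\|-2\eta N(0)\qquad(n=0,1,\dots).\tag{2.9}$$

*Step 2: a constraint on strongly convergent solutions.* Suppose from now on that $u\to0$ in norm. Then $y\to0$. Applying (2.9) to the translates of $u$, we get
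$$\|y(t)^+\|\le2\eta N(t)\qquad(t\ge0).\tag{2.10}$$

Fix $T>\pi/\sqrt{L-1/4}$. We claim that there is $b>0$ such that every real solution of $\ddot\xi+\dot\xi=L\xi^-$ satisfies
$$\big((\xi+\dot\xi)(T)^+\big)^2+\big(\dot\xi(0)^-\big)^2\ge4b^2N_\xi(0)^2.\tag{2.11}$$
The left side is a continuous function of the initial data in $\mathbb R^2$, positively homogeneous of degree two. So it suffices to show that it vanishes only for $\xi=0$. If it vanishes, then $\dot\xi(0)\ge0$, and the nondecreasing function $\xi+\dot\xi$ is nonpositive on $[0,T]$. Thus $\xi(0)\le0$, and $\xi\le0$ on $[0,T]$ by (2.3). On this interval $\ddot\xi+\dot\xi+L\xi=0$. Every nonzero solution of this linear equation changes sign on $[0,T]$, so the claim follows.

Given $t$, let $v$ solve $\ddot v+\dot v=Lv^-$ in $\ell^2$ with the same position and velocity as $u$ at time $t$. Summing (2.11) over the coordinates gives
$$\|(v+\dot v)(t+T)^+\|+\|\dot u(t)^-\|\ge2bN(t).$$
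Since $\|Bu(s)\|\le2\eta N(t)$ for $s\ge t$, Gronwall's inequality gives
$$\|(v+\dot v)(t+T)-y(t+T)\|\le C\eta N(t).$$
Take $(C+2)\eta\le b$. Using (2.10) at time $t+T$, we obtain
$$\|\dot u(t)^-\|\ge bN(t)\qquad(t\ge0).\tag{2.12}$$

*Step 3: reversal of time.* Fix an integer $n\ge1$ and put $w(s)=e^{-s}u(n-s)$ for $0\le s\le n$. Then
$$\dot w(s)=-e^{-s}y(n-s),\qquad(w+\dot w)(s)=-e^{-s}\dot u(n-s).$$
Since $A$ is positively homogeneous,
$$\ddot w+\dot w=e^{-s}(\ddot u+\dot u)(n-s)=-Aw.$$
So $w$ extends to a solution of the *same* damped equation, and $N_w(0)=N(n)$. Take also $\eta\le b/4$. Applying (2.9) to $w$ and using (2.12), we find
$$e^{-n}\|\dot u(0)\|\ge\|\dot u(n)^-\|-2\eta N(n)\ge\tfrac b2N(n).$$
Now (2.8), applied to $w$ at time $n$, gives
$$ne^{-2n}\Big(\phi(u(0))+\tfrac12\|y(0)\|^2\Big)\le\tfrac54N(n)^2\le5b^{-2}e^{-2n}\|\dot u(0)\|^2.$$
Cancel $e^{-2n}$ and let $n\to+\infty$. We get $\phi(u(0))=0$ and $y(0)=0$. Hence $u(0)=\dot u(0)=0$, and $u\equiv0$. $\square$

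**Remark 2.7.** Keep the operator of Theorem 2.6 and increase $\gamma$ to $2/\sqrt\alpha$. By Theorem 2.2, an exponentially convergent solution then starts from every point. In particular, Theorem 2.6 cannot be obtained by regarding the oscillator as a heavily damped perturbation of a first order example.

## 3 Steering the inexact inertial proximal method

Alvarez and Attouch [13] introduced the inertial proximal method for maximal monotone operators, and its inexact form is studied in [3]. With constant inertia $\theta\in(0,1)$ and steps $\lambda_n>0$, it reads
$$u_{n+1}-u_n-\theta(u_n-u_{n-1})+\lambda_nAu_{n+1}\ni f_n\qquad(n\ge1).\tag{3.1}$$
As in (1.1), we prescribe $u_0$ and leave $u_1$ free. We write $\beta=\theta/(1-\theta)$ and $\Delta x_n=x_n-x_{n-1}$.

**Theorem 3.1.** *Let $A$ be $\alpha$-inverse strongly monotone, $\lambda_n\equiv\lambda$ and $\alpha(1-\theta)^2\ge4\theta\lambda$. Let $\rho\in(0,1)$ be the smaller root of*
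$$(1+\lambda/\alpha)\rho^2-(1+\theta)\rho+\theta=0.$$
*For every solution $(v_n)$ of (3.1) and every $u_0\in H$, there is $u_1$ such that $\|u_n-v_n\|\le\rho^n\|u_0-v_0\|$ for all $n$. If $f_n\equiv0$, every zero of $A$ is therefore the strong limit of a solution starting at $u_0$.*

*Proof.* Put $F(j,z)=\lambda(A(v_j+z)-Av_j)$. It suffices to solve
$$d_0=u_0-v_0,\qquad d_n-\theta d_{n-1}=\sum_{j>n}F(j,d_j)\quad(n\ge1)$$
with $\|d_n\|\le\rho^n\|d_0\|$, and to take $u_n=v_n+d_n$. Equivalently,
$$d_n=\theta^nd_0+\sum_{k=1}^n\theta^{n-k}\sum_{j>k}F(j,d_j).$$
The kernel is nonnegative, and the equation for $\rho$ says that $\rho^n-\theta\rho^{n-1}=(\lambda/\alpha)\sum_{j>n}\rho^j$. So Lemma 2.1 applies with $r(n)=\rho^n$. $\square$

**Theorem 3.2.** *Let $\lambda_n\equiv\lambda$, $f_n\equiv0$, $\alpha(1-\theta)^2<4\theta\lambda$ and $\dim H=\infty$. There is a convex $C^1$ function on $H$ whose gradient $A$ is $\alpha$-inverse strongly monotone, with $A^{-1}(0)=\{0\}$, such that every solution of (3.1) converges weakly to $0$ and only the zero sequence converges strongly.*

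*Proof.* As before, take $H=\ell^2$. Replacing $A$ by $\lambda A$ and $\alpha$ by $\alpha/\lambda$, assume $\lambda=1$. Use Lemma 2.5 with
$$\frac{(1-\theta)^2}{4\theta}<L<L+\eta<\min\Big\{\frac1\alpha,\frac{1-\theta}{4\theta}\Big\}.$$
The constants $b,C,T$ depend only on $\theta$ and $L$, the value of $C$ may change from line to line, and $\eta$ is chosen last.

*Step 1.* Reversal of time changes the scheme, so we treat the two recursions
$$\Delta x_{n+1}=\theta\Delta x_n-Ax_{n+1},\qquad\Delta x_{n+1}=\theta\Delta x_n-\theta Ax_{n-1}\tag{3.2}$$
together. Let $\Phi=\phi$ in the first case and $\Phi=\theta\phi$ in the second. Then
$$g_n:=\theta\Delta x_n-\Delta x_{n+1}=\nabla\Phi(x_{n\pm1}),$$
with the respective sign. In both cases
$$\|\nabla\Phi(x_{n+1})-g_n\|\le\tfrac{1-\theta}4\big(\|\Delta x_n\|+\|\Delta x_{n+1}\|\big).$$
Put
$$E_n=\Phi(x_n)+\tfrac12\|\Delta x_n\|^2,\qquad s_n=\|\Delta x_n\|^2+\|\Delta x_{n+1}\|^2\qquad(n\ge1),$$
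$$y_n=x_{n+1}+\beta\Delta x_{n+1},\qquad N_n=\big(\|x_n\|^2+\|x_{n+1}\|^2\big)^{1/2}\qquad(n\ge0).$$
The convexity inequality $\Phi(x_{n+1})-\Phi(x_n)\le\langle\nabla\Phi(x_{n+1}),\Delta x_{n+1}\rangle$ gives
$$E_{n+1}-E_n\le-\tfrac{1-\theta}2s_n+\tfrac{3(1-\theta)}8s_n=-\tfrac{1-\theta}8s_n.$$
So $E_n$ is nonincreasing and $\sum s_n\le CN_0^2$. Since $y_n-y_{n-1}=-g_n/(1-\theta)$ and $\langle g_n,x_{n\pm1}\rangle=2\Phi(x_{n\pm1})$, we also have
$$\|y_n\|^2-\|y_{n-1}\|^2\le-\frac{2}{1-\theta}\langle g_n,y_n\rangle\le-\frac4{1-\theta}\Phi(x_{n\pm1})+Cs_n.$$
Summation gives $\sup\|y_n\|^2+\sum E_n\le CN_0^2$. Hence
$$\|x_n\|+\|y_n\|\le CN_0,\qquad nE_n\le CN_0^2.\tag{3.3}$$
As in Theorem 2.6, $x_n$ converges weakly to $0$. Also $\phi(y_n)\le CE_{n+1}$. By homogeneity of $A$, Lemma 2.5(ii) applies with $R=CN_0$, and
$$\|y_n\|\ge\|y_0^+\|-C\eta N_0.\tag{3.4}$$

*Step 2.* Let $(u_n)$ be a solution of (3.1) with $u_n\to0$, and let $y_n,N_n$ refer to it. Applying (3.4) to its translates gives $\|y_n^+\|\le C\eta N_n$.

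The roots of $(1+L)z^2-(1+\theta)z+\theta$ are nonreal, with arguments $\pm\sigma$, $0<\sigma<\pi$. Fix an integer $T>\pi/\sigma$. Consider a real solution of
$$\Delta\xi_{n+1}=\theta\Delta\xi_n+L\xi_{n+1}^-.$$
The sequence $\zeta_n=\xi_{n+1}+\beta\Delta\xi_{n+1}$ is nondecreasing. Suppose that $\Delta\xi_1\ge0$ and $\zeta_T\le0$. Then $\xi_0\le\xi_1\le0$, and $\xi_{n+1}=\theta\xi_n+(1-\theta)\zeta_n\le0$ for $n\le T$. Thus $\xi_0,\dots,\xi_{T+1}$ solve the linear recursion with the above roots and do not change sign. By the choice of $T$, they vanish. By compactness and homogeneity there is $b>0$ such that every real solution satisfies
$$(\zeta_T^+)^2+\big((\Delta\xi_1)^-\big)^2\ge4b^2(\xi_0^2+\xi_1^2).$$

Apply this to each coordinate of the sequence generated from $(u_n,u_{n+1})$ with $B$ omitted. The resolvent of $x\mapsto-Lx^-$ is nonexpansive, and $\|Bu_k\|\le C\eta N_n$ for $k\ge n$ by (3.3). So omitting $B$ changes the next $T$ iterates by at most $C\eta N_n$. Since also $\|y_{n+T}^+\|\le C\eta N_n$, for small $\eta$ we obtain
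$$\|(\Delta u_{n+1})^-\|\ge bN_n\qquad(n\ge0).\tag{3.5}$$

*Step 3.* Fix $n\ge1$ and put $w_m=\theta^mu_{n+1-m}$ for $0\le m\le n+1$. By homogeneity, $w$ solves the second recursion in (3.2), and we continue it by that recursion. We have $\|w_0\|^2+\|w_1\|^2\le N_n^2$ and
$$w_{m+1}+\beta\Delta w_{m+1}=-\beta\theta^m\Delta u_{n+1-m}\qquad(0\le m\le n).$$
For small $\eta$, (3.4) applied to $w$ and (3.5) give
$$\beta\theta^n\|\Delta u_1\|\ge(\beta b-C\eta)N_n\ge\tfrac12\beta bN_n.$$
Finally, $w_n=\theta^nu_1$ and $w_{n+1}=\theta^{n+1}u_0$. By (3.3) applied to $w$,
$$n\theta^{2n}\big(\phi(u_0)+\phi(u_1)\big)\le CN_n^2\le C\theta^{2n}\|\Delta u_1\|^2.$$
Letting $n\to+\infty$ gives $u_0=u_1=0$. $\square$

The last theorem is the counterpart of Theorem 2.4 for possibly multivalued operators.

**Theorem 3.3.** *Let $A$ be maximal monotone and $0<\theta\le1/3$, and let $\lambda_n>0$ and $f_n\in H$ be arbitrary. Given a solution $(v_n)$ of (3.1) and $u_0\in H$, take $u_1=v_1+\frac{\theta}{1+\theta}(u_0-v_0)$. Then*
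$$\|u_n-v_n\|\le\frac{\theta^2}{1-\theta^2}\|u_0-v_0\|\qquad(n\ge2).$$
*If $f_n\equiv0$, then for every $p\in A^{-1}(0)$ there is $u_1$ with*
$$\limsup_{n\to+\infty}\|u_n-p\|\le\frac{\theta^2}{1-\theta^2}\operatorname{dist}(u_0,A^{-1}(0)).$$
*No choice of $u_1$ gives a smaller constant in general, even for $H=\mathbb R$.*

*Proof.* Let $d_n=u_n-v_n$. Resolvents are firmly nonexpansive, so (2.4) gives linear operators $M_n$ with $\|2M_n-I\|\le1$ and
$$d_{n+1}=M_n(d_n+\theta\Delta d_n).$$
The choice of $u_1$ makes $d_2=0$. Fix $m\ge3$ and a unit vector $a$, and define
$$\psi_0=\psi_1=a,\qquad\psi_{k+1}=M_{m-k}^*(\psi_k+\theta\Delta\psi_k)\quad(1\le k\le m-2).$$

We first show that $\|\psi_k\|\le1$, by an estimate of the kind used in [13]. Put $z_k=\psi_k+\beta\Delta\psi_k$. Firm nonexpansiveness of $M_{m-k}^*$ gives $\langle z_{k+1}-z_k,\psi_{k+1}\rangle\le0$. Hence
$$\begin{aligned}\|z_{k+1}\|^2-\|z_k\|^2&\le\beta^2\|\Delta\psi_{k+1}\|^2-\|\Delta\psi_{k+1}-\beta\Delta\psi_k\|^2\\&\le-(1-\beta-\beta^2)\|\Delta\psi_{k+1}\|^2+\beta(1-\beta)\|\Delta\psi_k\|^2.\end{aligned}$$
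Since $\beta\le1/2$, the quantity $\|z_k\|^2+\beta(1-\beta)\|\Delta\psi_k\|^2$ is nonincreasing, and so $\|z_k\|\le1$. The relation $\psi_k=(1-\theta)z_k+\theta\psi_{k-1}$ now gives $\|\psi_k\|\le1$.

By the two recursions, the expression
$$\langle\psi_k+\theta\Delta\psi_k,d_n\rangle-\theta\langle\psi_k,d_{n-1}\rangle,\qquad k=m+1-n,$$
is the same for all $2\le n\le m$. Comparing $n=m$ with $n=2$ gives
$$\langle a,d_m-\theta d_{m-1}\rangle=-\theta\langle\psi_{m-1},d_1\rangle.$$
Thus $\|d_m-\theta d_{m-1}\|\le\theta\|d_1\|$. By induction, $\|d_m\|\le\beta\|d_1\|=\frac{\theta^2}{1-\theta^2}\|d_0\|$. For the second assertion, take $v_n=p+\theta^n(v_0-p)$, where $v_0$ is the projection of $u_0$ onto $A^{-1}(0)$.

For optimality, let $A$ be the normal cone operator of $[0,+\infty)\subset\mathbb R$, with $f_n\equiv0$, $u_0=-1$ and $v_n\equiv p=0$. Then $u_{n+1}=(u_n+\theta\Delta u_n)^+$, so $u_{n+1}-\theta u_n$ is nondecreasing. For every $u_1$,
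$$u_2-\theta u_1=\max\{u_1+\theta,-\theta u_1\}\ge\frac{\theta^2}{1+\theta}.$$
It follows that $\liminf_{n\to+\infty}u_n\ge\theta^2/(1-\theta^2)$. $\square$

## 4 Conclusions

The homogeneous oscillator governed by an $\alpha$-inverse strongly monotone operator with a zero has two thresholds. The known condition $\alpha\gamma^2>1$ makes every solution converge weakly. The condition $\alpha\gamma^2\ge4$ is exactly what guarantees, for all such operators, that the initial velocity can select any zero. In infinite dimensions it is also exactly what guarantees a nonconstant strongly convergent solution. Between the thresholds, the best guaranteed accuracy of the selection is $c(\alpha\gamma^2)\operatorname{dist}(u_0,Z)$.

For the inertial proximal method with constant parameters, the threshold for strong convergence is $\alpha(1-\theta)^2=4\theta\lambda$. Hence, for each $\theta\in(0,1)$ and $\lambda>0$, some convex function on $\ell^2$ with Lipschitz gradient and a unique minimizer admits no nonconstant strongly convergent sequence of iterates. Our reversal of time uses constant coefficients, and we leave open the corresponding questions for variable damping and inertia.
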